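\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\lh}{\abs{\ln h}}
\newcommand{\eh}{\varepsilon_h}
\newcommand{\kh}{\kappa_h}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\phi}{\varphi}

\title{A Short Proof of Finite Element Error Estimates for\\
Box-Constrained Optimal Control with Pointwise Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We study the optimal control of Poisson's equation on a convex polygon or polyhedron, with
  finite control bounds and a cost that tracks the state at finitely many interior points. The
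  state is approximated by linear elements on quasi-uniform meshes. We give one short proof of the
  $L^2$ error estimates of Behringer, Meidner, and Vexler for all three of their control
  discretizations, based on textbook regularity and approximation results only. The proof also
  gives somewhat more. Variational discretization converges with order $h^2\lh$ in two dimensions
  and $h^{3/2}$ in three, and cellwise constant controls converge with order $h$. In two
  dimensions, post-processing gives the order $h^2\lh$ without an assumption on the active set.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This article is concerned with the finite element approximation of the pointwise tracking problem
\begin{subequations}\label{eq:problem}
  \begin{equation}
    \text{Minimize }\ \frac12\sum_{i=1}^N(u(x_i)-\xi_i)^2+\frac\alpha2\norm{q}_{L^2(\Om)}^2
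  \end{equation}
  among all controls $q$ and states $u$ with
  \begin{equation}
    -\Delta u=q\ \text{ in }\Om,\qquad u=0\ \text{ on }\partial\Om,\qquad
    a\le q\le b\ \text{ a.e.\ in }\Om.
  \end{equation}
\end{subequations}
Throughout, $\Om\subset\R^d$ is a bounded convex polygon ($d=2$) or polyhedron ($d=3$), the points
$x_1,\dots,x_N\in\Om$ are distinct, and $\xi_i$, $\alpha>0$, and $a<b$ are real numbers. The state
is discretized by linear finite elements on quasi-uniform meshes of size $h\le\frac12$.

The difficulty of~\eqref{eq:problem} is that its adjoint state is a combination of Green's
functions. After earlier results in~\cite{AOS,BDE,CGY}, Behringer, Meidner, and Vexler proved the
orders of convergence shown in Table~\ref{tab}; see~\cite[Theorems~6.5, 6.6, 7.5, and~7.11]{BMV}.
Our aim is a simpler proof of these four theorems. Each of them follows from one of the following
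results.

\begin{itemize}
  \item \emph{Variational discretization}~\cite{Hinze}: The error is $\mathcal O(h^2\lh)$ for
    $d=2$ and $\mathcal O(h^{3/2})$ for $d=3$, see Theorem~\ref{thm:var}.
  \item \emph{Cellwise constant discretization:} The error is $\mathcal O(h)$ in both dimensions,
    see Theorem~\ref{thm:const}.
  \item \emph{Post-processing}~\cite{MR}: For $d=2$, the error is $\mathcal O(h^2\lh)$, see
    Theorem~\ref{thm:post}. In~\cite{BMV}, the cells cut by the boundary of the active set are
    assumed to have total area $\mathcal O(h)$. We do not need this assumption.
\end{itemize}

\begin{table}[htb]
  \centering
  \caption{Upper bounds for the $L^2(\Om)$ error of the control}\label{tab}
  \medskip
  \begin{tabular}{llccc}
    \toprule
    && variational & cellwise constant & post-processing\\
    \midrule
    Results of~\cite{BMV} & $d=2$ & $h^2\lh^2$ & $h\lh$ & $h^2\lh^2$ (active set assumption)\\
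                          & $d=3$ & $h\lh$ & $h\lh$ & --\\
    \midrule
    This article & $d=2$ & $h^2\lh$ & $h$ & $h^2\lh$\\
                 & $d=3$ & $h^{3/2}$ & $h$ & --\\
    \bottomrule
  \end{tabular}
\end{table}

The proof in~\cite{BMV} relies on the interior maximum norm estimate and the pointwise Green's
function estimate of Schatz and Wahlbin~\cite{SW}, on the bounds for discrete Green's functions of
Leykekhman and Pruitt~\cite{LP}, on $W^{2,p}$ estimates with explicit dependence on $p$, and on
Lipschitz regularity up to the boundary. It first establishes the order $h\lh$. From this it
deduces, for $d=2$, that the discrete and continuous optimal controls coincide near each point where
the target is missed, and it then repeats the error analysis. Post-processing requires a further
supercloseness argument. Recently, Ot\'arola, Quero, and Sasso~\cite{OQS} treated a bilinear problem
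with a semilinear state equation and obtained, for $d=2$, the orders $h$ (cellwise constant) and
$h^2\lh^2$ (variational). Their second order proof also passes through the local coincidence of the
two optimal controls.

We keep the central idea of~\cite{BMV}, namely that the control bounds cut off the singularities of
the adjoint state. None of the four tools just listed is needed, because of three observations.
\begin{enumerate}
  \item The optimality system is a strongly monotone system of $N$ equations for the numbers
    $\bar u(x_i)-\xi_i$. It is enough to insert their exact values into the discrete system and to
    estimate the residual (Lemma~\ref{lem:mon}). This covers all three discretizations and uses no
    preliminary convergence result.
  \item A single weighted energy estimate (Lemma~\ref{lem:energy}) gives both the growth of the
    discrete Green's function near the pole and its accuracy away from the pole.
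  \item For $d=2$, cell averaging commutes with the projection onto $[a,b]$ up to
    $\mathcal O(h^2)$ in $L^1$, for every function in $H^2(\Om)\cap H^1_0(\Om)$
    (Lemma~\ref{lem:comm}). This replaces the supercloseness argument.
\end{enumerate}
The techniques behind these observations are known. The first is the usual stability argument for
monotone equations. Weighted norms and regularized Green's functions go back to Nitsche~\cite{Nitsche}
and to Frehse and Rannacher~\cite{FR}, among others; see~\cite[Chapter~8]{BS}, and see~\cite{LV} for
a recent use of weights in control problems with singular sources. The third rests on the fact that
the second derivatives of a truncated function are bounded measures, for which we refer to
Savar\'e~\cite{Savare} and to Savar\'e and Tomarelli~\cite{ST}. We do not settle the question, raised
in~\cite{BMV}, of second order convergence for $d=3$.

Sections~\ref{sec:cont} and~\ref{sec:disc} contain the optimality conditions and the standard
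estimates that we use. Section~\ref{sec:green} deals with Green's functions. Variational and cellwise
constant discretization are analyzed in Section~\ref{sec:error}, and post-processing in
Section~\ref{sec:post}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Continuous Problem}\label{sec:cont}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and the norm of $L^2(\Om)$.
Constants $C$ may depend on the data of~\eqref{eq:problem} and on the regularity constants of the
meshes, but not on $h$. We fix $R\in(0,\frac12]$ such that the balls $B_{2R}(x_i)$ have disjoint
closures contained in $\Om$.

For $f\in L^2(\Om)$, let $Sf\in H^1_0(\Om)$ be the weak solution of $-\Delta Sf=f$. Since $\Om$ is
convex, \cite[Theorem~3.2.1.2]{Grisvard} gives
\begin{equation}\label{eq:H2}
  \norm{Sf}_{L^\infty(\Om)}\le C\norm{Sf}_{H^2(\Om)}\le C\norm{f}.
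\end{equation}
If $f$ is in addition Lipschitz continuous on $B_\rho(x_i)$ with $\rho\le R$, then~\eqref{eq:H2} and
the interior Schauder estimate~\cite[Lemma~4.2 and Theorem~4.6]{GT} give
\begin{equation}\label{eq:schauder}
  \norm{\nabla^2Sf}_{L^\infty(B_{\rho/2}(x_i))}
  \le C_\rho\bigl\{\norm{f}+\norm{f}_{W^{1,\infty}(B_\rho(x_i))}\bigr\}.
\end{equation}

The Green's function $g_i\in L^2(\Om)$ is defined by $(g_i,f)=Sf(x_i)$ for all $f\in L^2(\Om)$.
Thus~\eqref{eq:problem} consists in minimizing the strongly convex functional
$\frac12\sum_i((g_i,q)-\xi_i)^2+\frac\alpha2\norm{q}^2$ subject to $a\le q\le b$. There is a unique
minimizer $\bar q$, and the first order condition is the usual projection formula
\begin{equation}\label{eq:opt}
  \bar q=P(\bar z),\qquad \bar z=\sum_{i=1}^N\lambda_ig_i,\qquad \lambda_i=(g_i,\bar q)-\xi_i,
\end{equation}
where $\bar z$ is the adjoint state and
\begin{equation}\label{eq:P}
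  P(t)=\min\Bigl(b,\max\Bigl(a,-\frac t\alpha\Bigr)\Bigr)
  =\frac{a+b}2+\frac{\abs{t+\alpha a}-\abs{t+\alpha b}}{2\alpha}.
\end{equation}
The function $P$ is nonincreasing and has Lipschitz constant $1/\alpha$. It is constant on each of
the half-lines $(-\infty,-T]$ and $[T,\infty)$, where $T=\alpha\max(\abs a,\abs b)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discrete Problem}\label{sec:disc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Consider a shape-regular, quasi-uniform family of conforming simplicial meshes of $\Om$ with maximal
cell diameter $h\le\frac12$. Let $V_h\subset H^1_0(\Om)$ be the space of continuous, cellwise affine
functions, $i_h$ the nodal interpolation, and $\pi_h$ the $L^2$ projection onto cellwise constants.
We use the following estimates on a cell $K$, see~\cite[Sections~4.3--4.5]{BS}. Whenever the
right-hand sides are finite,
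\begin{align}
  \norm{v-\pi_hv}_{L^2(K)}&\le Ch\norm{\nabla v}_{L^2(K)},\label{eq:pi}\\
  \norm{v-i_hv}_{L^2(K)}+h\norm{\nabla(v-i_hv)}_{L^2(K)}
    &\le Ch^2\norm{\nabla^2v}_{L^2(K)},\label{eq:int2}\\
  \norm{v-i_hv}_{L^\infty(K)}&\le Ch^{2-d/p}\norm{\nabla^2v}_{L^p(K)}.\label{eq:intinf}
\end{align}
Estimate~\eqref{eq:intinf} holds for $p\in\{2,\infty\}$, and also for $p=1$ if $d=2$. For affine $v$
and $1\le p<\infty$,
\begin{equation}\label{eq:inv}
  \norm{\nabla v}_{L^2(K)}\le Ch^{-1}\norm{v}_{L^2(K)},\qquad
  \norm{v}_{L^\infty(K)}\le Ch^{-d/p}\norm{v}_{L^p(K)}.
\end{equation}

The discrete state $S_hf\in V_h$ and the discrete Green's function $g_{h,i}\in V_h$ are defined by
\[
  (\nabla S_hf,\nabla v)=(f,v),\qquad(\nabla g_{h,i},\nabla v)=v(x_i)\qquad\forall v\in V_h,
\]
so that $(g_{h,i},f)=S_hf(x_i)$. Recall the Aubin--Nitsche estimate $\norm{Sf-S_hf}\le Ch^2\norm f$.
Inserting $i_hSf$ and using~\eqref{eq:int2}--\eqref{eq:inv} turns it into
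$\norm{Sf-S_hf}_{L^\infty(\Om)}\le Ch^{2-d/2}\norm f$. Evaluation at $x_i$ gives the classical bound
(cf.~\cite{Scott})
\begin{equation}\label{eq:gL2}
  \norm{g_i-g_{h,i}}\le Ch^{2-d/2},\qquad\text{and in particular}\qquad\norm{g_{h,i}}\le C.
\end{equation}

The discrete problem is~\eqref{eq:problem} with $u=S_hq$. In the variational discretization, $q$
ranges over all functions with $a\le q\le b$, and we set $\Pi=\Id$. In the cellwise constant
discretization, $q$ is also required to be constant on each cell, and we set $\Pi=\pi_h$. In both
cases there is a unique solution $\bar q_h$, and it satisfies
\begin{equation}\label{eq:opth}
  \bar q_h=P(\Pi\bar z_h),\qquad\bar z_h=\sum_{i=1}^N\lambda_{h,i}\,g_{h,i},\qquad
  \lambda_{h,i}=(g_{h,i},\bar q_h)-\xi_i.
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Estimates for the Green's Functions}\label{sec:green}
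%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section we fix $i$, place the origin at $x_i$, and write $g$, $g_h$, and $B_\rho$ for $g_i$,
$g_{h,i}$, and $B_\rho(x_i)$. We assume $h\le R$.

Let $\Phi(r)=-\frac1{2\pi}\ln r$ for $d=2$ and $\Phi(r)=\frac1{4\pi r}$ for $d=3$. Then
\[
  g=\Phi(\abs x)+H\qquad\text{with a harmonic function }H\in H^2(\Om)\subset L^\infty(\Om).
\]
Indeed, if $\chi\in C_c^\infty(\Om)$ equals $1$ near the origin, then $g-\chi\Phi(\abs x)=Sf$ for a
smooth $f$ with compact support. For $0<\rho\le R$, we replace the pole by a paraboloid:
\[
  g^\rho=g\quad\text{in }\Om\setminus B_\rho,\qquad
  g^\rho=\Phi(\rho)+\frac{\rho^2-\abs x^2}{2d\abs{B_\rho}}+H\quad\text{in }B_\rho.
\]
Values and gradients match on $\partial B_\rho$. Hence $g^\rho\in H^2(\Om)\cap H^1_0(\Om)\cap
C^1(\Om)$, and $-\Delta g^\rho$ equals $\abs{B_\rho}^{-1}$ in $B_\rho$ and zero elsewhere. Moreover,
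\begin{equation}\label{eq:lower}
  \min(g,g^\rho)\ge\Phi(\max(\abs x,\rho))-\norm{H}_{L^\infty(\Om)}.
\end{equation}

Let $\gamma$ be the function $g^\rho$ with $\rho=h$, and let $m(v)$ be the mean of $v$ over $B_h$.
Then
\begin{equation}\label{eq:gamma}
  (\nabla\gamma,\nabla v)=m(v)\qquad\forall v\in H^1_0(\Om).
\end{equation}
We use the weight $\sigma=(\abs x^2+h^2)^{1/2}$. Since $\sigma\ge h$ and $\abs{\nabla\sigma}\le1$, we
have $\max_K\sigma\le2\min_K\sigma$ on each cell. A power of $\sigma$ may therefore be inserted on
both sides of~\eqref{eq:int2} and~\eqref{eq:inv}. Finally, we set
\[
  \kh=h\lh^{1/2},\quad\eh=h^2\lh\quad\text{for }d=2,\qquad\quad
  \kh=h^{1/2},\quad\eh=h^{3/2}\quad\text{for }d=3.
\]
Integration in polar coordinates shows that
\begin{equation}\label{eq:polar}
  h^{2-d/2}+h\norm{\sigma^{1-d}}\le C\kh,\qquad h^2+h\kh\bigl(1+\norm{\sigma^{-1}}\bigr)\le C\eh.
\end{equation}

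\begin{lemma}\label{lem:energy}
  The function $\phi=g_h-i_h\gamma\in V_h$ satisfies
  \[
    \norm\phi\le Ch^{2-d/2}\qquad\text{and}\qquad
    \norm{\sigma\nabla\phi}+\norm{\sigma\nabla(\gamma-i_h\gamma)}\le C\kh.
  \]
\end{lemma}

\begin{proof}
  We have $g-\gamma=h^{2-d}\Psi(x/h)$ with a fixed $\Psi\in L^2(\R^d)$, and
  $\norm{\nabla^2\gamma}\le Ch^{-d/2}$ by~\eqref{eq:H2}. With~\eqref{eq:gL2} and~\eqref{eq:int2}, this
  gives
  \[
    \norm\phi\le\norm{g_h-g}+\norm{g-\gamma}+\norm{\gamma-i_h\gamma}\le Ch^{2-d/2}.
  \]
  The formula for $\gamma$ shows that $\abs{\nabla^2(\gamma-H)}\le C\sigma^{-d}$. Hence
  \[
    \norm{\sigma\nabla(\gamma-i_h\gamma)}
    \le Ch\bigl\{\norm{\sigma^{1-d}}+\norm{\nabla^2H}\bigr\}\le C\kh.
  \]
  For $v\in V_h$, the inverse estimate gives
  $\abs{v(0)-m(v)}\le h\norm{\nabla v}_{L^\infty(B_h)}\le Ch^{2-d/2}\norm{\sigma^{-1}\nabla v}$.
  By~\eqref{eq:gamma}, it follows that
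  \begin{equation}\label{eq:res}
    (\nabla\phi,\nabla v)=v(0)-m(v)+(\nabla(\gamma-i_h\gamma),\nabla v)
    \le C\kh\norm{\sigma^{-1}\nabla v}.
  \end{equation}
  We choose $v=i_h(\sigma^2\phi)$. Since $\nabla\sigma^2=2x$, we can write
  \[
    \sigma^{-1}\nabla v=\sigma\nabla\phi+r,\qquad
    r=2\sigma^{-1}x\phi+\sigma^{-1}\nabla(v-\sigma^2\phi).
  \]
  On each cell $\phi$ is affine, so that
  $\abs{\nabla^2(\sigma^2\phi)}\le C(\abs\phi+\sigma\abs{\nabla\phi})$ there. By~\eqref{eq:int2},
  \eqref{eq:inv}, and $\sigma\ge h$,
  \[
    \norm r\le2\norm\phi+Ch\bigl\{\norm{\sigma^{-1}\phi}+\norm{\nabla\phi}\bigr\}
    \le C\norm\phi\le C\kh.
  \]
  For $X=\norm{\sigma\nabla\phi}$, estimate~\eqref{eq:res} now yields
  $X^2=(\nabla\phi,\nabla v)-(\sigma\nabla\phi,r)\le C\kh(X+\kh)$. Therefore $X\le C\kh$.
\end{proof}

The first consequence is that $g_h$ is large near the pole, except possibly on a bounded number of
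cells when $d=3$.

\begin{lemma}\label{lem:near}
  There is a union of cells $A_h$, empty for $d=2$ and of measure at most $Ch^3$ for $d=3$, such that
  \[
    g_h\ge\Phi(4\sigma)-C\qquad\text{in }\Om\setminus A_h.
  \]
  For $d=2$, we also have $\norm{\nabla g_h}^2=g_h(0)\le\norm{g_h}_{L^\infty(\Om)}\le C\lh$.
\end{lemma}

\begin{proof}
  Applying~\eqref{eq:lower} at the vertices of each cell, we obtain $i_h\gamma\ge\Phi(2\sigma)-C$.

  For $d=2$, Lemma~\ref{lem:energy} and~\eqref{eq:inv} give $\norm\phi_{L^\infty(\Om)}\le C$. Both
  assertions follow, since $g_h=i_h\gamma+\phi$ and $\norm\gamma_{L^\infty(\Om)}\le C\lh$.

  For $d=3$, let $A_h$ consist of the cells $K$ with $\norm{\sigma\phi}_{L^\infty(K)}>\frac1{16\pi}$.
  Outside $A_h$ we have $g_h\ge\Phi(2\sigma)-\frac1{16\pi\sigma}-C=\Phi(4\sigma)-C$. Each cell of
  $A_h$ satisfies $\abs K\le C\norm{\sigma\phi}_{L^6(K)}^6$ by~\eqref{eq:inv}. Sobolev's inequality
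  and Lemma~\ref{lem:energy} then give
  \[
    \abs{A_h}\le C\norm{\sigma\phi}_{L^6(\Om)}^6
    \le C\bigl\{\norm\phi+\norm{\sigma\nabla\phi}\bigr\}^6\le Ch^3.\qedhere
  \]
\end{proof}

The second consequence is an error estimate. For $d=2$, its last assertion is also proved, by way
of~\cite{SW}, in~\cite[Lemma~5.5]{BMV}; see also~\cite{KW}.

\begin{lemma}\label{lem:far}
  Let $4h\le\rho\le R$, and let $f\in L^2(\Om)$ be Lipschitz continuous on $B_\rho$. Then
  \[
    \abs{(g-g_h,f)}\le C_\rho\,\eh\bigl\{\norm f+\norm f_{W^{1,\infty}(B_\rho)}\bigr\}.
  \]
  In particular, $\norm{g-g_h}_{L^2(\Om\setminus B_\rho)}\le C_\rho\,\eh$.
\end{lemma}

\begin{proof}
  We may assume that the term in braces equals $1$. Let $u=Sf$ and $\theta=u-i_hu$. Then
  $(g,f)=u(0)$ and $(g_h,f)=(\nabla g_h,\nabla u)=i_hu(0)+(\nabla g_h,\nabla\theta)$. Together
  with~\eqref{eq:gamma}, this gives
  \[
    (g-g_h,f)=\theta(0)-m(\theta)+(\nabla(\gamma-g_h),\nabla\theta).
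  \]
  By~\eqref{eq:schauder}, we have $\abs{\nabla^2u}\le C_\rho$ on $B_{\rho/2}$, and this ball contains
  all cells that meet $B_h$. Thus $\abs{\theta(0)-m(\theta)}\le C_\rho h^2$ by~\eqref{eq:intinf}.
  Outside $B_{\rho/2}$ we have $\sigma^{-1}\le2/\rho$. Hence Lemma~\ref{lem:energy},
  \eqref{eq:int2}, and~\eqref{eq:H2} bound the last term by
  \[
    \norm{\sigma\nabla(\gamma-g_h)}\,\norm{\sigma^{-1}\nabla\theta}
    \le Ch\kh\norm{\sigma^{-1}\nabla^2u}\le C_\rho h\kh\bigl(1+\norm{\sigma^{-1}}\bigr).
  \]
  The first assertion follows from~\eqref{eq:polar}. For the second, take $f=0$ in $B_\rho$ and
  $f=g-g_h$ elsewhere.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Error Analysis for the Control}\label{sec:error}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We work with the discrete adjoint state formed with the \emph{exact} coefficients
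from~\eqref{eq:opt},
\[
  z_h=\sum_{i=1}^N\lambda_i\,g_{h,i}.
\]
It does not depend on the discrete optimal control. The next lemma shows that, after $P$ is applied,
both $\bar z$ and $z_h$ can be replaced by one fixed function without singularities.

\begin{lemma}\label{lem:cons}
  There are $w\in H^2(\Om)\cap H^1_0(\Om)\cap C^1(\Om)$ and $h_0\in(0,R/4]$ such that $\bar q=P(w)$
  and
  \[
    \norm{P(\Pi w)-P(\Pi z_h)}\le C\eh\qquad\text{for }h\le h_0\text{ and }\Pi\in\{\Id,\pi_h\}.
  \]
  In particular, $\bar q$ belongs to $H^1(\Om)$ and is locally Lipschitz continuous in $\Om$.
\end{lemma}

\begin{proof}
  For $4h\le\rho\le R$, let $\tilde g_i$ equal $g_{h,i}$ in $B_\rho(x_i)$ and $g_i$ elsewhere, and set
  \[
    w=\sum_{i=1}^N\lambda_ig_i^\rho,\qquad\tilde z=\sum_{i=1}^N\lambda_i\tilde g_i.
  \]
  Let $A_h$ now denote the union of the $N$ exceptional sets from Lemma~\ref{lem:near}. Then
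  $\abs{A_h}^{1/2}\le C\eh$.

  On $B_{2\rho}(x_i)$, the terms with index $j\ne i$ in $\bar z$, $w$, and $\tilde z$ all equal
  $\lambda_jg_j$, so they are bounded independently of $\rho$ and $h$. On the same ball,
  \eqref{eq:lower} and Lemma~\ref{lem:near} show that $g_i$, $g_i^\rho$, and (outside $A_h$)
  $\tilde g_i$ are at least $\Phi(12\rho)-C$, with $C$ independent of $\rho$ and $h$. This bound tends
  to infinity as $\rho\to0$. We can therefore fix $\rho$, and $h_0=\rho/4$, with the following
  property. Whenever $\lambda_i\ne0$, the values of $\bar z$, $w$, and (outside $A_h$) $\tilde z$ on
  $B_{2\rho}(x_i)$ lie in one and the same of the half-lines $(-\infty,-T]$ and $[T,\infty)$.

  The three functions coincide outside the union $U$ of the balls $B_\rho(x_i)$ with $\lambda_i\ne0$.
  Hence $P(w)=P(\bar z)=\bar q$. Now let $K$ be a cell that is not part of $A_h$. If $K$ does not meet
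  $U$, then $w=\tilde z$ on $K$. Otherwise $K\subset B_{2\rho}(x_i)$ for some $i$ with
  $\lambda_i\ne0$, and $w$, $\tilde z$, and their means over $K$ lie in a half-line on which $P$ is
  constant. In both cases, $P(\Pi w)=P(\Pi\tilde z)$ a.e.\ on $K$. Consequently,
  \[
    \norm{P(\Pi w)-P(\Pi z_h)}\le(b-a)\abs{A_h}^{1/2}+\alpha^{-1}\norm{\tilde z-z_h}\le C\eh,
  \]
  because $\norm{\tilde g_i-g_{h,i}}=\norm{g_i-g_{h,i}}_{L^2(\Om\setminus B_\rho(x_i))}\le C\eh$ by
  Lemma~\ref{lem:far}.
\end{proof}

From now on, $w$ and $h_0$ are fixed. All controls take values in $[a,b]$, so the three theorems below
are trivial for $h_0<h\le\frac12$. In their proofs we assume $h\le h_0$.

\begin{lemma}\label{lem:mon}
  Let $h\le h_0$ and $\Pi\in\{\Id,\pi_h\}$, and let $\bar z_h$ be given by~\eqref{eq:opth}. Then
  \[
    \norm{z_h-\bar z_h}\le C\eh+C\sum_{i=1}^N\abs{(g_{h,i},\bar q-P(\Pi w))}.
  \]
\end{lemma}

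\begin{proof}
  Let $\mu_i=\lambda_i-\lambda_{h,i}$ and $p_h=P(\Pi z_h)$. By~\eqref{eq:opt} and~\eqref{eq:opth},
  we have $\mu_i=\eta_i+(g_{h,i},p_h-\bar q_h)$ with the residual
  \[
    \eta_i=(g_i-g_{h,i},\bar q)+(g_{h,i},\bar q-P(\Pi w))+(g_{h,i},P(\Pi w)-p_h).
  \]
  We multiply by $\mu_i$ and sum over $i$. The function $p_h-\bar q_h$ lies in the range of the
  orthogonal projection $\Pi$, and $P$ is nonincreasing. Therefore
  \[
    \abs\mu^2=\mu\cdot\eta+\bigl(\Pi z_h-\Pi\bar z_h,\,P(\Pi z_h)-P(\Pi\bar z_h)\bigr)
    \le\abs\mu\abs\eta.
  \]
  Since $\norm{g_{h,i}}\le C$, we obtain $\norm{z_h-\bar z_h}\le C\abs\mu\le C\abs\eta$. The first
  term of $\eta_i$ is $\mathcal O(\eh)$ by Lemma~\ref{lem:far} with $f=\bar q$ and $\rho=R$. The third
  is $\mathcal O(\eh)$ by Lemma~\ref{lem:cons}.
\end{proof}

\subsection{Variational Discretization}

\begin{theorem}\label{thm:var}
  Let $\bar q$ solve~\eqref{eq:problem}, and let $\bar q_h$ be given by~\eqref{eq:opth} with
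  $\Pi=\Id$. Then
  \[
    \norm{\bar q-\bar q_h}_{L^2(\Om)}\le
    \begin{cases}Ch^2\lh&\text{for }d=2,\\ Ch^{3/2}&\text{for }d=3.\end{cases}
  \]
\end{theorem}

\begin{proof}
  Since $\bar q=P(w)$, the sum in Lemma~\ref{lem:mon} vanishes. With Lemma~\ref{lem:cons}, we get
  \[
    \norm{\bar q-\bar q_h}\le\norm{P(w)-P(z_h)}+\alpha^{-1}\norm{z_h-\bar z_h}\le C\eh.\qedhere
  \]
\end{proof}

\subsection{Cellwise Constant Controls}

\begin{theorem}\label{thm:const}
  Let $d\in\{2,3\}$, let $\bar q$ solve~\eqref{eq:problem}, and let $\bar q_h$ be given
  by~\eqref{eq:opth} with $\Pi=\pi_h$. Then
  \[
    \norm{\bar q-\bar q_h}_{L^2(\Om)}\le Ch.
  \]
\end{theorem}

\begin{proof}
  By~\eqref{eq:pi}, we have $\norm{\bar q-P(\pi_hw)}\le\alpha^{-1}\norm{w-\pi_hw}\le Ch$. Since
  $\eh\le Ch$ and $\norm{g_{h,i}}\le C$, Lemmas~\ref{lem:cons} and~\ref{lem:mon} give
  \[
    \norm{\bar q-\bar q_h}\le\norm{\bar q-P(\pi_hw)}+\norm{P(\pi_hw)-P(\pi_hz_h)}
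    +\alpha^{-1}\norm{z_h-\bar z_h}\le Ch.\qedhere
  \]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Error Analysis for Post-Processing in Two Dimensions}\label{sec:post}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

It remains to estimate the sum in Lemma~\ref{lem:mon} to second order when $\Pi=\pi_h$. An
integration by parts controls the kinks of $P(w)$, whatever the shape of the active set.

\begin{lemma}\label{lem:comm}
  Let $d=2$ and $v\in H^2(\Om)\cap H^1_0(\Om)$. Then
  \[
    \norm{\pi_hP(v)-P(\pi_hv)}_{L^1(\Om)}\le Ch^2\norm{\nabla^2v}_{L^1(\Om)}.
  \]
\end{lemma}

\begin{proof}
  The function $\psi(t)=((t-c)^2+\delta^2)^{1/2}$ tends to $\abs{t-c}$ uniformly as $\delta\to0$.
  By~\eqref{eq:P}, it thus suffices to prove the estimate for $\psi$ in place of $P$, with a constant
  independent of $c\in\R$ and $\delta>0$. Note that $\abs{\psi'}\le1$ and $0\le\psi''\le1/\delta$.
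  Since $\nabla v\in L^4(\Om)$, we have $\psi(v)\in H^2(\Om)$ and
  $\nabla^2\psi(v)=\psi'(v)\nabla^2v+\psi''(v)\nabla v\otimes\nabla v$. Since
  $\psi'(v)-\psi'(0)\in H^1_0(\Om)$,
  \[
    \int_\Om\psi''(v)\abs{\nabla v}^2\,dx=(-\Delta v,\psi'(v)-\psi'(0))\le2\norm{\Delta v}_{L^1(\Om)}.
  \]
  Hence $\norm{\nabla^2\psi(v)}_{L^1(\Om)}\le C\norm{\nabla^2v}_{L^1(\Om)}$, uniformly in $c$ and
  $\delta$.

  The mean of an affine function over a cell $K$ is its value at the centroid $s_K$. For
  $y\in H^2(K)$, estimate~\eqref{eq:intinf} with $p=1$ therefore gives
  $\abs{\pi_hy-y(s_K)}\le2\norm{y-i_hy}_{L^\infty(K)}\le C\norm{\nabla^2y}_{L^1(K)}$ on $K$. We apply
  this to $y=\psi(v)$ and to $y=v$, and find on $K$ that
  \[
    \begin{split}
      \abs{\pi_h\psi(v)-\psi(\pi_hv)}
      &\le\abs{\pi_h\psi(v)-\psi(v(s_K))}+\abs{v(s_K)-\pi_hv}\\
      &\le C\bigl\{\norm{\nabla^2\psi(v)}_{L^1(K)}+\norm{\nabla^2v}_{L^1(K)}\bigr\}.
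    \end{split}
  \]
  Multiplying by $\abs K\le h^2$ and summing over all cells finishes the proof.
\end{proof}

\begin{theorem}\label{thm:post}
  Let $d=2$, let $\bar q$ solve~\eqref{eq:problem}, and let $\bar z_h$ be given by~\eqref{eq:opth}
  with $\Pi=\pi_h$. Then the post-processed control $\hat q_h=P(\bar z_h)$ satisfies
  \[
    \norm{\bar q-\hat q_h}_{L^2(\Om)}\le Ch^2\lh.
  \]
\end{theorem}

\begin{proof}
  Since $\bar q=P(w)$ and $\pi_h$ is an orthogonal projection,
  \[
    (g_{h,i},\bar q-P(\pi_hw))
    =(g_{h,i}-\pi_hg_{h,i},\bar q-\pi_h\bar q)+(g_{h,i},\pi_hP(w)-P(\pi_hw)).
  \]
  By~\eqref{eq:pi} and Lemmas~\ref{lem:comm} and~\ref{lem:near}, the modulus of the right-hand side is
  at most
  \[
    Ch^2\norm{\nabla g_{h,i}}\,\norm{\nabla\bar q}
    +Ch^2\norm{g_{h,i}}_{L^\infty(\Om)}\norm{\nabla^2w}_{L^1(\Om)}\le Ch^2\lh.
  \]
  Lemma~\ref{lem:mon} thus gives $\norm{z_h-\bar z_h}\le Ch^2\lh$. Using Lemma~\ref{lem:cons} with
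  $\Pi=\Id$, we conclude that
  \[
    \norm{\bar q-\hat q_h}\le\norm{P(w)-P(z_h)}+\alpha^{-1}\norm{z_h-\bar z_h}\le Ch^2\lh.\qedhere
  \]
\end{proof}

\end{document}
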